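\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S_n}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\app}[1]{\refstepcounter{section}\subsection*{Appendix \thesection: #1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Asymptotic Normality for a Heterogeneous Treatment
Effect Estimator that Combines Randomized Trials and Real-world Data}

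\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract}
\end{center}

Mao, Yang, and Wang (2025) estimate a heterogeneous treatment effect for
right-censored outcomes by fitting it, together with a bias function, to a
randomized trial and real-world data. Their main theorem is the pointwise
asymptotic normality of this penalized sieve estimator, which rests on a
convergence rate. We derive both results from the normal equations, a Sobolev
inequality, and one maximal inequality. The key is to test the normal equations
against a Riesz representer formed with the estimated weights, which gives an
exact identity. The original statements are not correct as printed. After
repairing the condition on the nuisance estimators, we prove normality with a
finite-sample center and a sandwich covariance under fewer conditions. The
printed center and covariance follow under three requirements that the original
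argument uses without stating them. Counterexamples show that none of these four
repairs can be omitted.

\medskip
\noindent{\bf KEY WORDS}: Estimated weights; Heterogeneous treatment effect;
Penalized least squares; Riesz representer; Sieve approximation.

\section{Introduction}

A treatment that helps on average need not help every patient. The heterogeneous
treatment effect (HTE) records how the benefit varies with covariates. A
randomized clinical trial (RCT) identifies the HTE but is usually small, whereas
real-world data (RWD) are plentiful but may be biased. Mao, Yang, and Wang (2025),
henceforth MYW, combined the two sources for censored outcomes by absorbing all
discrepancies into one nonparametric bias function. Jacobs, van der Pas, and van
Wieringen (2026) later studied a Bayesian approach to the same data integration
problem.

Pointwise limit theory for estimators of this kind has two main sources. Shen
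(1997) analyzed sieve and penalized estimators through Riesz representers, and
Chen and Liao (2014) and Chen and Pouzo (2015) treated point evaluation by taking
the representer inside the sieve. Belloni et al.\ (2015) developed the theory for
least squares series, and van der Laan et al.\ (2025) used sieve representers for
losses with nuisance functions. In the second line of work, Shang and Cheng (2013)
obtained a functional Bahadur representation for smoothing splines, and Tuo and
Zou (2024) treated linear functionals of kernel ridge regression with errors
independent of the design. MYW follow the second line. Their proof, the only one
we know for this estimator, uses nine lemmas, a uniformly bounded eigenbasis, the
entropy of Sobolev balls, a preliminary consistency argument, and a six-step weak
convergence argument in function space.

This paper gives a direct proof. The difficulty is that the weights and the
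pseudo-outcomes are estimated from the same sample and converge at no specified
rate. We let the representer depend on the estimated weights. The error at a point
is then \emph{exactly} an empirical process, as shown in (\ref{key}). The
representer is Lipschitz in the weights, so this dependence adds no entropy, and
none of the machinery just listed is needed. The ingredients are known. The sieve
representer comes from the work cited above, and the use of stochastic
equicontinuity for estimated nuisance functions follows Andrews (1994). Bounding
the kernel by a Sobolev inequality appears in Eggermont and LaRiccia (2006) and
Kalogridis (2026), and the Hilbert--Schmidt bound on the design appears in
Caponnetto and De Vito (2007). Our contribution is the way they are combined.

Read literally, MYW's rate and normality theorems are false, so we prove corrected
statements. A product of two norms in their conditions must be the norm of the
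product. In addition, their formulas for the center and the covariance need correct
limiting weights, a sieve fine enough to approximate the kernel, and, without
undersmoothing, a rate for the weights. Normality itself needs none of these last
three requirements.

Sections \ref{s2} and \ref{s3} set out the model and the estimator.
Section \ref{s4} states the results, Section \ref{s5} gives the counterexamples,
and Section \ref{s6} concludes. Notation, conditions, and all proofs are in the
Appendices. No lemma of MYW is used.

\section{Preliminaries}\label{s2}

\subsection{Notations: HTE and data structure}

We write $a\lesssim b$ if $a\le cb$ for a nonrandom $c$ free of $n$, and
$a\asymp b$ if $a\lesssim b\lesssim a$. The norms $\|\cdot\|_q$ refer to Lebesgue
measure. A subject has treatment $A\in\{0,1\}$, potential failure times
$T(0),T(1)$, failure time $T=T(A)$, and censoring time $C$. The covariate $X$ lies
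in a bounded connected open set $\Omega\subset\mathbb R^p$ with smooth boundary. We
observe $Z=(Y,\Delta,X,A,S)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. There are
two independent i.i.d.\ samples: $n_1$ subjects from the RCT ($S=1$) and $n_0$ from
the RWD ($S=0$). With $n=n_1+n_0$, we suppose $n_1/n\to\varrho\in(0,1)$. For a fixed
horizon $L$, put $T_L=T\wedge L$ and $Y_L=Y\wedge L$. The HTE is
\[
\tau_0(X)=E\{T(1)\wedge L-T(0)\wedge L\mid X,S=1\}.
\]

\subsection{Identifiability of the HTE}

\begin{assumption}
The propensity score $e(X)=\Pr(A=1\mid X,S=1)$ is bounded away from $0$ and $1$, and
$E\{T(a)\wedge L\mid X,A,S=1\}$ does not depend on $A$, for $a=0,1$.
\end{assumption}

\begin{assumption}
Given $(X,A,S=1)$, each $T(a)$ is independent of $C$, and $Y\ge L$ has positive
probability.
\end{assumption}

Thus $\tau_0=\mu_1-\mu_0$, where $\mu_a(X)=E(T_L\mid X,A=a,S=1)$. Conditionally on
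$(X,A,S=1)$, let $G_T(t)=\Pr(T\ge t)$, $G_C(t)=\Pr(C\ge t)$, and
$B(t)=t+\int_t^LG_T(u)\,du/G_T(t)$. Put $\wt\Delta=I(T_L\le C)$,
$N_C(t)=(1-\wt\Delta)I(Y_L\le t)$, $dM_C=dN_C+I(Y_L\ge t)\,dG_C/G_C$, and
\begin{equation}\label{aipcw}
\wt T_L=\frac{Y_L\wt\Delta}{G_C(Y_L)}+\int_0^L\frac{B}{G_C}\,dM_C .
\end{equation}
MYW print a minus sign before the integral. Our theorems hold for either sign, but
double robustness needs the plus sign (Appendix \ref{aC}). The pseudo-outcome is
$D=Y_L$ in the RWD and
\begin{equation}\label{pseudo}
D=\mu_1-\mu_0+\frac{A(\wt T_L-\mu_1)}{e}-\frac{(1-A)(\wt T_L-\mu_0)}{1-e}
\end{equation}
in the RCT. The bias function is $\lambda_0(X)=E(Y_L\mid X,S=0)-\tau_0(X)$, so the
regression function to be fitted is $\tau_0(X)+(1-S)\lambda_0(X)$.

\section{Estimation methodology}\label{s3}

We identify a pair $h=(f,g)$ with the function $h(Z)=f(X)+(1-S)g(X)$. Fix integers
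$m_1,m_0>p/2$, and suppose that $\theta_0=(\tau_0,\lambda_0)$ lies in the Sobolev
space $\cH=H^{m_1}(\Omega)\times H^{m_0}(\Omega)$. For nonrandom
$\gamma_1,\gamma_0\in(0,1]$ tending to zero, the penalty is
\[
J_\gamma(h,\wt h)=\gamma_1J_1(f,\wt f)+\gamma_0J_0(g,\wt g),\qquad
J_s(f,\wt f)=\sum_{|j|=m_s}\frac{m_s!}{j_1!\cdots j_p!}\int_\Omega f^{(j)}\wt f^{(j)}.
\]
Substituting estimators of $e,\mu_a,G_T,G_C$ in (\ref{aipcw}) and (\ref{pseudo})
gives $\wh T_L$ and $\wh D$. Let $\wh w=1/\wh\sigma^2(X,S)$ be the estimated weight,
$\Pn$ the empirical measure of all $n$ observations, and
$\cS=\Phi_n\times\Psi_n$ a nonrandom finite-dimensional linear sieve. MYW's
estimator $\wh\theta=(\wh\tau_n,\wh\lambda_n)$ minimizes
\begin{equation}\label{loss}
\Pn\{\wh w(\wh D-h)^2\}+J_\gamma(h,h)
\end{equation}
over $h\in\cS$. It therefore solves the normal equations
\begin{equation}\label{normal}
\Pn\{\wh w(\wh D-\wh\theta)h\}=J_\gamma(\wh\theta,h),\qquad h\in\cS .
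\end{equation}

\section{Asymptotic properties}\label{s4}

The results, and Conditions S1--S14 in Appendix \ref{aB}, are numbered as in MYW.
Assumptions 1--2 hold throughout. The norm $\|\cdot\|$ of Appendix \ref{aA} is
equivalent to MYW's $\|f\|_{\cH_1}+\|g\|_{\cH_0}$, uniformly in $n$. Put
\begin{gather*}
k_s=\gamma_s^{-p/(4m_s)},\quad k=k_1+k_0,\quad \gamma=\gamma_1+\gamma_0,\quad
\delta_n=n^{-1/2}k+\gamma_1^{1/2}+\gamma_0^{1/2},\\
\alpha_n=\min_{h\in\cS}\|h-\theta_0\|,\qquad
r_n=\sum_{a=0}^1\big\{\|\Theta_a\|_2+\|(\wh e-e)(\wh\mu_a-\mu_a)\|_2\big\}.
\end{gather*}
Here $\Theta_a(X)=E_r(\wh T_L\mid X,A=a,S=1)-\mu_a(X)$, and $E_r$ is expectation
with the fitted functions held fixed.

\begin{theorem}\label{t1}
If Conditions S1--S5 hold and $k^2/\sqrt n\to0$, then
$\|\wh\theta-\theta_0\|=O_P(\delta_n+\alpha_n+r_n)$. In particular, $\wh\theta$ is
consistent if S6 also holds.
\end{theorem}

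\begin{theorem}\label{t2}
Under Conditions S1--S5 and S7--S9, $\|\wh\theta-\theta_0\|=O_P(\delta_n)$.
\end{theorem}

For the main theorem, fix $x_0\in\Omega$ and let
\[
\cL h=\big(\gamma_1^{p/(4m_1)}f(x_0),\ \gamma_0^{p/(4m_0)}g(x_0)\big)^{\rm T}.
\]
Appendix \ref{aA} defines the minimizer $\bar\theta$ of the population version of
(\ref{loss}) and a sandwich covariance $\Sigma_n$. It also recalls MYW's center
$\theta^*=(\tau_0^*,\lambda_0^*)$ and covariance $\Sigma$.

\begin{theorem}\label{t3}
Let the conditions of Theorem \ref{t2} hold, together with S11, S13, and S14.
\begin{enumerate}
\item[(i)] The matrices $\Sigma_n$ are bounded. Along every subsequence on which
they converge,
\[
\sqrt n\,\cL(\wh\theta-\bar\theta)\rightsquigarrow N(0,\lim\Sigma_n).
\]
\item[(ii)] If S10, S12, and Conditions N1--N3 of Appendix \ref{aB} also hold, then
\begin{equation}\label{main}
\sqrt n\,\cL(\wh\theta-\theta^*)\rightsquigarrow N(0,\Sigma).
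\end{equation}
\end{enumerate}
\end{theorem}

Display (\ref{main}) is the conclusion of MYW's Theorem 4.3. With undersmoothing,
the center can be taken to be the truth.

\begin{corollary}\label{c1}
Under Conditions S1--S5 and S7--S14, if $n\gamma=O(1)$, then Theorem \ref{t3}(i)
holds with $\theta_0$ in place of $\bar\theta$. If N1 and N2 also hold, then
$\sqrt n\,\cL(\wh\theta-\theta_0)\rightsquigarrow N(0,\Sigma)$.
\end{corollary}

\begin{remark}\label{iff}
If the functions $\wh w$ and $\wh D$ are nonrandom, so is $\bar\theta$. Passing to
subsequences in part (i) then shows that (\ref{main}) holds if and only if
$\Sigma_n\to\Sigma$ and $\sqrt n\,\cL(\bar\theta-\theta^*)\to0$.
\end{remark}

\section{Counterexamples to the printed statements}\label{s5}

This section justifies the repairs and is not used in the proofs. It uses the
notation of the Appendices. Each example modifies the following baseline.

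Take $p=m_1=m_0=1$, $\Omega=(0,1)$, $x_0=1/2$, $n_1=n_0$,
$\gamma_1=\gamma_0=n^{-1/3}$, $L=5$, and $C=6$. Let $X$ be uniform, $A$ a fair coin,
and $U$ a random sign, all independent. Set $T(a)=(9+U)/2$ in the RCT and
$T(a)=3+\cos2\pi X+U$ in the RWD. Then $\theta_0=(0,\,3+\cos2\pi x)$ and
${\rm Var}(D\mid X,S)=1$. Use the true nuisance functions and $\wh w=1$. Nothing is
censored, so the sign in (\ref{aipcw}) is immaterial and $\Theta_a=0$.

Let both sieves be the polynomials of degree at most
$N_n\ge\lfloor n^{1/13}\rfloor$. Jackson's theorem, applied to the derivative,
gives S2 for every function in $H^{15}$, with $\kappa_s=1$ and $\kappa_s'=1/2$.
Since $k\asymp n^{1/12}$ and $\delta_n\asymp n^{-1/6}$, all of MYW's Conditions
S1--S14 hold. Except in Example \ref{e2}, take $N_n$ so large that $\beta_n\le1/n$
in every configuration considered, which is possible because polynomials are dense
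in $H^1$. The baseline then satisfies (\ref{main}). With
$Q=\frac12\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, expansion in
the cosine basis gives
\begin{align*}
\theta^*(x_0)&=(0,3)^{\rm T}-(Q+4\pi^2\gamma_1I)^{-1}Q\,(0,1)^{\rm T},\\
\Sigma&=\lim\gamma_1^{1/2}\sum_{j\in\mathbb Z}Q(Q+4\pi^2j^2\gamma_1I)^{-2}
=\tfrac14Q^{-1/2}.
\end{align*}

\begin{example}[N1 cannot be omitted]
Double $\wh w$, $\gamma_1$, and $\gamma_0$. Then $\wh\theta$ and $\theta^*$ are
unchanged and $\cL$ is multiplied by $2^{1/4}$, so the limiting covariance is
multiplied by $2^{1/2}$. But $K^*$ is multiplied by $2^{-3/4}$, so the matrix
$\Sigma$ in (\ref{star}) is multiplied by $2^{-1/2}$.
\end{example}

\begin{example}[N2 cannot be omitted]\label{e2}
Take $N_n=\lfloor n^{1/13}\rfloor$. The Legendre expansion gives
$\|f\|_\infty\le(N_n+1)\|f\|_2$ on the sieve. Hence $\|v_w\|\lesssim N_n/k\to0$ and
$\Sigma_n\to0\ne\Sigma$. By Remark \ref{iff}, (\ref{main}) fails.
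\end{example}

\begin{example}[N3 cannot be omitted]
Multiply $\wh w$, $\gamma_1$, and $\gamma_0$ by $1+1/\log n$. The estimator and the
limit $w=1$ are unchanged, while $\theta^*(x_0)$ moves by an amount of exact order
$\gamma_1/\log n$. Thus $\sqrt n\,\cL\theta^*$ moves by the order
$n^{1/12}/\log n\to\infty$, and (\ref{main}) fails.
\end{example}

\begin{example}[A product of norms is not enough]\label{e4}
Let $\wh e-e=\wh\mu_1-\mu_1=\phi_n\ge0$. By (\ref{Gamma}), $\Gamma=S\chi_n(X)$ with
$\chi_n=\phi_n^2/(1/2+\phi_n)$. We may prescribe any $\chi_n\ge0$ that tends to zero
uniformly at a polynomial rate. Then S3, S4, and S14 hold, and
$\|\wh e-e\|_2\|\wh\mu_1-\mu_1\|_2\le\|\chi_n\|_1$ for large $n$.

First take $\chi_n(x)=\delta_njx^j$ with $j=\lfloor\log n\rfloor$, so that the
printed S7 holds. For $h=(\chi_n,-\chi_n)$ we have
$P(\Gamma h)\asymp\|h\|^2\asymp j\delta_n^2$. Equation (\ref{normal}) and the lemmas
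of Appendix \ref{aD} give
$P(\Gamma h)=O_P(\delta_n+\|\wh\theta-\theta_0\|)\|h\|$. Hence
$\|\wh\theta-\theta_0\|$ is not $O_P(\delta_n)$.

Next take $\chi_n(x)=n^{-7/24}I(|x-x_0|\le n^{-1/4})$. The printed S10 holds, and
$r_n=O(\delta_n)$, so Remark \ref{iff} applies. For $\omega=(1,0)^{\rm T}$, write
$v_w=(f,g)$. Then $f(x_0)=k_1\|v_w\|^2\asymp n^{1/12}$, and on the support of
$\chi_n$ we have $|f-f(x_0)|\le n^{-1/8}\|f'\|_2\lesssim n^{1/24}$. So
$\sqrt n\,\ell(\bar\theta)$ moves by $\sqrt nP(\Gamma v_w)\asymp n^{1/24}$, and
(\ref{main}) fails.
\end{example}

\section{Discussion}\label{s6}

Censoring and treatment assignment enter the proof only through the conditional
bias of $\wh D$. The argument therefore applies to any bounded pseudo-outcome that
satisfies the same entropy, convergence, and bias conditions. It puts no upper
limit on the dimension of the sieve. As in MYW, the tuning parameters are
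nonrandom. MYW state consistency without a lower bound on the penalties, and we do
not claim that version. Nor do we treat their Theorem 4.4, a variance comparison
made under different conditions.

\appendix
\section*{Appendices}

\app{Technical details and notations}\label{aA}

Let $P_s$ be the law of $Z$ in sample $s$. Put $P=(n_1P_1+n_0P_0)/n$ and
$\Gn=\sqrt n(\Pn-P)$. Integrals under $P$ hold fitted functions fixed. Define
\[
\|h\|^2=Ph^2+J_\gamma(h,h).
\]
By S5, $Ph^2\asymp\|f\|_2^2+\|f+g\|_2^2\asymp\|f\|_2^2+\|g\|_2^2$. MYW's norms add
the same penalties to $L_2$ norms with weights bounded above and below, so they are
equivalent to ours. MYW allow Sobolev spaces of orders $m_s'\ge m_s$ with these
norms. Their kernels and inverse operators live in the completion, which is $\cH$.

Fix $\omega\in\mathbb R^2$ and put $\ell=\omega^{\rm T}\cL$. Lemma \ref{l1}(a) shows
that $|\ell(h)|\lesssim\|h\|$. A \emph{weight} is a function $u(X,S)$ with values in
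a fixed, sufficiently large compact subinterval of $(0,\infty)$. Each weight gives
an inner product
\[
a_u(h,\wt h)=P(uh\wt h)+J_\gamma(h,\wt h),\qquad a_u(h,h)\asymp\|h\|^2 .
\]
Define the representer $v_u\in\cS$ and the population fit $\bar\theta\in\cS$ by
\begin{equation}\label{rep}
a_u(v_u,h)=\ell(h),\qquad a_{\wh w}(\bar\theta,h)=P(\wh w\wh Dh),\qquad h\in\cS .
\end{equation}
Write $\wh v=v_{\wh w}$. With $w$ and $D_0$ the limits in S13 and S14, set
\[
\omega^{\rm T}\Sigma_n\omega=P\{w^2(D_0-\theta_0)^2v_w^2\}.
\]

MYW's limiting penalized Hessian is the form $a_{w_*}$, where
\[
w_*=w\{S\varrho n/n_1+(1-S)(1-\varrho)n/n_0\}.
\]
In this notation, their $K^*=(K_1^*,K_0^*)$, $\theta^*$, and $\Sigma$ are defined by
\begin{equation}\label{star}
\begin{gathered}
a_{w_*}(K^*,h)=\ell(h),\qquad
a_{w_*}(\theta_0-\theta^*,h)=J_\gamma(\theta_0,h),\qquad h\in\cH,\\
\omega^{\rm T}\Sigma\omega=\lim P\{w_*(K^*)^2\}.
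\end{gathered}
\end{equation}
As in MYW, statements involving $\Sigma$ presuppose that this limit exists. Finally,
let $\beta_n=\sup_{|\omega|=1}\min_{h\in\cS}\|K^*-h\|$.

\app{Conditions}\label{aB}

Conditions involving $s$ are imposed for $s=0,1$.
\begin{description}\itemsep0pt
\item[S1.] $\cS\subset\cH$.
\item[S2.] There are $(\tau_n,\lambda_n)\in\cS$ and $\kappa_s>\kappa_s'\ge0$ such
that, uniformly on $\Omega$, $\tau_n-\tau_0$ is $O(n^{-\kappa_1})$ and its
derivatives of order $m_1$ are $O(n^{-\kappa_1'})$. The same holds for
$\lambda_n-\lambda_0$ with $\kappa_0,m_0,\kappa_0'$.
\item[S3.] The functions $\wh D$ and $\wh w$ lie in fixed uniformly bounded classes
whose log covering numbers in the supremum norm are $O(\epsilon^{-\upsilon})$, with
$0<\upsilon<2$. Also, $\wh w$ is uniformly bounded away from zero.
\item[S4.] $\wh e$, $1-\wh e$, $\wh G_T(L)$, and $\wh G_C(L)$ are uniformly bounded
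away from zero.
\item[S5.] In each sample, the density of $X$ is bounded above and away from zero on
$\Omega$.
\item[S6.] $r_n=o_P(1)$.
\item[S7.] $r_n=O_P(\delta_n)$.
\item[S8.] $n^{-1/2}\{\gamma_s^{(-2m_s\upsilon-4p+p\upsilon)/(8m_s)}
+\gamma_s^{-(6m_s-p)p/(8m_s^2)}\}\to0$.
\item[S9.] $n^{-\kappa_s}=O(\delta_n)$.
\item[S10.] $r_n=o_P(n^{-1/2})$.
\item[S11.] $k\delta_n\to0$.
\item[S12.] $\sqrt n\,\delta_nn^{-\kappa_s}\gamma_s^{-1/2}\to0$ and
$\sqrt n\,\delta_nn^{-\kappa_s'}=O(1)$.
\item[S13.] $\|\wh w-w\|_\infty=o_P(1)$ for a fixed function $w$.
\item[S14.] $\|\wh D-D_0\|_\infty=o_P(1)$ for a fixed function $D_0$.
\end{description}

Each of these is implied by MYW's condition of the same number, apart from two
points in the definition of $r_n$. First, MYW write
$\|\wh e-e\|_2\|\wh\mu_a-\mu_a\|_2$ and use it as a bound for the $L_2$ norm of the
product, which it is not (see Example \ref{e4}). Both quantities vanish when the
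randomization probability is known. Second, we define $\Theta_a$ as the conditional
bias of $\wh T_L$. This is its meaning in their Lemma S1, but the closed form
printed there should be replaced by Proposition \ref{p2}.

The printed center and covariance use three further conditions.
\begin{description}\itemsep0pt
\item[N1.] $1/w={\rm Var}(D_0\mid X,S)$.
\item[N2.] $\beta_n\to0$ and $\sqrt{n\gamma}\,\beta_n=O(1)$.
\item[N3.] $\sqrt{n\gamma}\,(\|\wh w-w\|_\infty+|n_1/n-\varrho|)=O_P(1)$.
\end{description}

All three are implicit in MYW's Appendix E.3. The covariance in their Step 1 is
computed as if N1 held. Their Step 4 applies S2 to $n$-dependent functions that
include the rescaled components of $K^*$. This amounts to assuming
$\beta_n\lesssim\sum_s(n^{-\kappa_s}\gamma_s^{-1/2}+n^{-\kappa_s'})$, which with S12
gives $(k+\sqrt{n\gamma})\beta_n=O(1)$ and hence N2. Their Step 5 discards a
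remainder bounded by
$\sqrt n\,\|\wh\theta-\theta_0\|(\|\wh w-w\|_\infty+|n_1/n-\varrho|)$. To make it
negligible by Theorem \ref{t2} would take more than N3.

\app{Propositions}\label{aC}

\begin{proposition}\label{p1}
Let $\Gamma=E_r(\wh D\mid X,S)-\theta_0$. Under S4 and S5,
$(P\Gamma^2)^{1/2}\lesssim r_n$.
\end{proposition}

\begin{proof}
For $S=0$ we have $\Gamma=0$ by the definition of $\lambda_0$. For $S=1$, average
the estimated version of (\ref{pseudo}), first given $(X,A)$ and then over $A$:
\begin{equation}\label{Gamma}
\Gamma=(\wh e-e)\Big(\frac{\wh\mu_1-\mu_1}{\wh e}+\frac{\wh\mu_0-\mu_0}{1-\wh e}\Big)
+\frac{e}{\wh e}\,\Theta_1-\frac{1-e}{1-\wh e}\,\Theta_0 .
\end{equation}
The denominators are bounded below and the density of $X$ is bounded above.
\end{proof}

The next formula is the familiar double robustness of the censoring transformation
(Rubin and van der Laan, 2007). It interprets $\Theta_a$ and is not needed later.

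\begin{proposition}\label{p2}
Suppose that S4 holds and that $G_C,\wh G_C$ are continuous on $[0,L]$ and equal one
at zero. Put $\psi=G_C/\wh G_C$. Then $\Theta_A=\int_0^LG_T(B-\wh B)\,d\psi$. With a
minus sign in (\ref{aipcw}), $B-\wh B$ becomes $B+\wh B$.
\end{proposition}

\begin{proof}
Condition on $(T_L,X,A)$. The first term of $\wh T_L$ has mean
$T_L\psi(T_L)=T_L+\int_0^{T_L}T_L\,d\psi$. The integral has mean
$\int_0^{T_L}\wh B(-dG_C/\wh G_C+G_C\,d\wh G_C/\wh G_C^2)=-\int_0^{T_L}\wh B\,d\psi$.
Now average over $T_L$ by Fubini's theorem.
\end{proof}

\app{Lemmas}\label{aD}

Conditions S1--S5 are in force from here on.

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(a)] For $h=(f,g)\in\cH$, $\|f\|_\infty\lesssim k_1\|h\|$ and
$\|g\|_\infty\lesssim k_0\|h\|$. Hence $h(z)=\langle K_z,h\rangle$ for some
$K_z\in\cH$ with $\|K_z\|\lesssim k$.
\item[(b)] $\zeta_n=\sup_{\|h\|\le1}|(\Pn-P)h^2|$ satisfies
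$E\zeta_n^2\lesssim k^4/n$.
\item[(c)] $\sup_{\|h\|\le1}|J_\gamma(\theta_0,h)|=o(\gamma^{1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $m=m_1>p/2$, the Sobolev interpolation inequalities (Adams and Fournier,
2003, Theorems 5.2 and 5.8) state that
\[
\|f\|_{H^m}^2\lesssim\|f\|_2^2+J_1(f,f),\qquad
\|f\|_\infty\lesssim\|f\|_2^{1-p/(2m)}\|f\|_{H^m}^{p/(2m)} .
\]
The first gives $\|f\|_{H^m}\lesssim\gamma_1^{-1/2}\|h\|$. Insert this in the second,
and argue in the same way for $g$.

(b) Since $h(z)^2=\langle h,(K_z\otimes K_z)h\rangle$, the quantity $\zeta_n$ is at
most the Hilbert--Schmidt norm of $(\Pn-P)(K\otimes K)$. This is an average of $n$
independent centered operators, each of Hilbert--Schmidt norm $O(k^2)$.

(c) Let $\|(f_n,g_n)\|\le1$. Then $\gamma_1^{1/2}f_n\to0$ in $L_2$, and its
derivatives of order $m_1$ are bounded in $L_2$. Integration by parts against test
functions shows that these derivatives tend weakly to zero. Hence
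$\gamma_1^{1/2}J_1(\tau_0,f_n)\to0$, and likewise
$\gamma_0^{1/2}J_0(\lambda_0,g_n)\to0$.
\end{proof}

Let $\cT$ be the closure of the set of possible values $t=(u,d)$ of
$\wh t=(\wh w,\wh D)$ in the metric $|t-t'|=\|u-u'\|_\infty+\|d-d'\|_\infty$. By S3,
$\cT$ is bounded and its covering numbers satisfy
$\log N(\epsilon)\lesssim\epsilon^{-\upsilon}$. Consider a nonrandom family
$(F_t)_{t\in\cT}$ of bounded real functions of $z$, which may depend on $n$. Call it
\emph{regular} if, for some random $M_n$ with $EM_n=O(1)$ and all $t,t'$,
\[
(\Pn F_t^2)^{1/2}\le M_n,\qquad \{\Pn(F_t-F_{t'})^2\}^{1/2}\le M_n|t-t'| .
\]

\begin{lemma}\label{l2}
For a regular family and a fixed $t_0\in\cT$:
\begin{enumerate}
\item[(a)] $\sup_t\sup_{\|h\|\le1}|\Gn(F_th)|=O_P(k)$;
\item[(b)] $\Gn(F_{\wh t}-F_{t_0})=o_P(1)$ if $|\wh t-t_0|=o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(z)$ be either $K_z/k\in\cH$ or $1\in\mathbb R$, so that
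$\|\phi(z)\|\lesssim1$. With independent random signs $\varepsilon_i$, put
$R_t=n^{-1/2}\sum_i\varepsilon_i(F_t-F_{t_0})(Z_i)\phi(Z_i)$. For fixed vectors $x_i$
in a Hilbert space, Hoeffding's inequality reads
$\Pr(\|\sum\varepsilon_ix_i\|>y)\le2\exp\{-y^2/(2\sum\|x_i\|^2)\}$
(Pinelis, 1994, Theorem 3.5). Given the data, the real process $\|R_t\|$ therefore
has sub-Gaussian increments of scale $O(M_n|t-t'|)$, and it vanishes at $t_0$.
Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996,
Lemma 2.3.6 and Corollary 2.2.8) give, respectively, the first two inequalities in
\begin{align*}
E\sup_{|t-t_0|\le\eta}\|\Gn\{(F_t-F_{t_0})\phi\}\|
&\le2E\sup_{|t-t_0|\le\eta}\|R_t\|\\
&\lesssim EM_n\int_0^\eta\sqrt{\log\{1+N(\epsilon)\}}\,d\epsilon
\lesssim\eta+\eta^{1-\upsilon/2}.
\end{align*}
For (b), take $\phi=1$ and let $\eta\downarrow0$. For (a), take $\phi=K/k$ and let
$\eta$ be the diameter of $\cT$. Symmetrization also gives
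$E\|\Gn(F_{t_0}\phi)\|\lesssim EM_n$, and
$\Gn(F_th)=k\langle\Gn(F_t\phi),h\rangle$.
\end{proof}

\begin{lemma}\label{l3}
For all weights $u,u'$, we have $\|v_u\|\lesssim1$ and
$\|v_u-v_{u'}\|\lesssim\|u-u'\|_\infty$. If $k^2/\sqrt n\to0$, the three families
$\xi_t=u(d-\theta_0)$, $uv_u$, and $\xi_tv_u$ are regular.
\end{lemma}

\begin{proof}
First, $\|v_u\|^2\lesssim a_u(v_u,v_u)=\ell(v_u)\lesssim\|v_u\|$. For
$h=v_u-v_{u'}$, (\ref{rep}) gives
\[
\|h\|^2\lesssim a_u(h,h)=P\{(u'-u)v_{u'}h\}\lesssim\|u-u'\|_\infty\|h\| .
\]
Since $\Pn h^2\le(1+\zeta_n)\|h\|^2$ on $\cH$, Lemma \ref{l1}(b) shows that $(v_u)$
is regular. So is the constant family $1$. The factors $u$ and $\xi_t$ are uniformly
bounded and Lipschitz in $t$ for the supremum norm, so multiplying by either
preserves regularity.
\end{proof}

\app{Proofs}

\subsubsection*{E.1 Proof of Theorems \ref{t1} and \ref{t2}}

Choose $\theta_n\in\cS$ with $\|\theta_n-\theta_0\|=\alpha_n$, and put
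$h=\wh\theta-\theta_n$ in (\ref{normal}). This gives
\[
\Pn(\wh wh^2)+J_\gamma(h,h)=n^{-1/2}\Gn(\xi_{\wh t}h)+P(\wh w\Gamma h)
+\Pn\{\wh w(\theta_0-\theta_n)h\}-J_\gamma(\theta_n,h).
\]
By Lemma \ref{l1}(b), $\zeta_n\le1/2$ with probability tending to one. On that event
the left side is at least a constant multiple of $\|h\|^2$. By Lemma \ref{l2}(a),
Proposition \ref{p1}, and the Cauchy--Schwarz inequality, the four terms on the
right are bounded by $\|h\|$ times
\[
O_P(n^{-1/2}k),\qquad O(r_n),\qquad O(\alpha_n),\qquad O(\gamma^{1/2}+\alpha_n),
\]
respectively. Dividing by $\|h\|$ proves the bound in Theorem \ref{t1}. By S2,
\begin{equation}\label{alpha}
\alpha_n\lesssim\textstyle\sum_s(n^{-\kappa_s}+\gamma_s^{1/2}n^{-\kappa_s'}),
\end{equation}
which tends to zero and is $O(\delta_n)$ under S9. Finally, S8 implies
$k^2/\sqrt n\to0$, because $(6m_s-p)p/(8m_s^2)>p/(2m_s)$. With S7, Theorem \ref{t2}
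follows. \qed

\subsubsection*{E.2 Proof of Theorem \ref{t3}}

\emph{Part (i).} Apply (\ref{rep}), and then (\ref{normal}) with $h=\wh v$:
\begin{equation}\label{key}
\begin{aligned}
\ell(\wh\theta-\bar\theta)=a_{\wh w}(\wh\theta-\bar\theta,\wh v)
&=J_\gamma(\wh\theta,\wh v)-P\{\wh w(\wh D-\wh\theta)\wh v\}\\
&=(\Pn-P)\{\wh w(\wh D-\wh\theta)\wh v\}.
\end{aligned}
\end{equation}
Consequently,
\[
\sqrt n\,\ell(\wh\theta-\bar\theta)
=\Gn(\xi_{\wh t}\,\wh v)-\Gn\{\wh w\wh v(\wh\theta-\theta_0)\}.
\]
By Lemma \ref{l2}(a) for the family $uv_u$ and Theorem \ref{t2}, the last term is
$O_P(k\delta_n)$, which is $o_P(1)$ by S11. Lemma \ref{l2}(b) for the family
$\xi_tv_u$, with $t_0=(w,D_0)$, now gives
\[
\sqrt n\,\ell(\wh\theta-\bar\theta)=\Gn\{w(D_0-\theta_0)v_w\}+o_P(1).
\]
The $L_2(P)$ norm of the fixed function $E(D_0\mid X,S)-\theta_0$ is at most
$\|\wh D-D_0\|_\infty+O(r_n)=o_P(1)$, so this function vanishes. The leading term is
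therefore a sum of independent centered variables with total variance
$\omega^{\rm T}\Sigma_n\omega\lesssim\|v_w\|^2\lesssim1$. By Lemma \ref{l1}(a), the
summands are uniformly $O(k/\sqrt n)=o(1)$. The Lindeberg--Feller theorem and the
Cram\'er--Wold device prove (i).

\medskip
\noindent\emph{Part (ii).} It remains to compare the covariances and the centers. Put
\[
\epsilon_n=\|\wh w-w\|_\infty+|n_1/n-\varrho|+\beta_n .
\]
By (\ref{rep}) and (\ref{star}), $v_{w_*}$ is the $a_{w_*}$-orthogonal projection of
$K^*$ onto $\cS$, so $\|v_{w_*}-K^*\|\lesssim\beta_n$. Since
$\|w-w_*\|_\infty\lesssim|n_1/n-\varrho|$, Lemma \ref{l3} yields
\[
\|v_w-K^*\|\lesssim|n_1/n-\varrho|+\beta_n,\qquad \|\wh v-K^*\|\lesssim\epsilon_n .
\]
Under N1 and N2 it follows that
$\omega^{\rm T}\Sigma_n\omega=P(wv_w^2)=P\{w_*(K^*)^2\}+o(1)$. Thus
$\Sigma_n\to\Sigma$.

For the centers, consider the functional
\[
\Lambda(h)=a_{\wh w}(\wh v,h)-\ell(h)=a_{\wh w}(\wh v,h)-a_{w_*}(K^*,h).
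\]
It vanishes on $\cS$ and has norm $O(\epsilon_n)$, so
$|\Lambda(\theta_0)|\lesssim\epsilon_n\alpha_n$. By (\ref{rep}),
$\ell(\bar\theta)=P\{\wh w(\theta_0+\Gamma)\wh v\}$, that is,
\begin{equation}\label{bias}
\ell(\bar\theta-\theta_0)=\Lambda(\theta_0)-J_\gamma(\theta_0,\wh v)+P(\wh w\Gamma\wh v).
\end{equation}
By (\ref{star}), $\ell(\theta_0-\theta^*)=J_\gamma(\theta_0,K^*)$. Add the two
identities, and apply Lemma \ref{l1}(c) to $K^*-\wh v$:
\[
\sqrt n\,|\ell(\bar\theta-\theta^*)|\lesssim
\sqrt n\,\alpha_n\epsilon_n+o(1)\sqrt{n\gamma}\,\epsilon_n+\sqrt n\,r_n .
\]
Since $\delta_n\ge\gamma_s^{1/2}$, S12 gives $n^{1/2-\kappa_s}\to0$ and
$\sqrt{n\gamma_s}\,n^{-\kappa_s'}=O(1)$. Hence $\sqrt n\,\alpha_n=O(1)$ by
(\ref{alpha}). Conditions S13, N2, and N3 give $\epsilon_n=o_P(1)$ and
$\sqrt{n\gamma}\,\epsilon_n=O_P(1)$. With S10, all three terms are $o_P(1)$, and
(\ref{main}) follows from (i). \qed

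\subsubsection*{E.3 Proof of Corollary \ref{c1}}

Identity (\ref{bias}) and the bound on $\Lambda(\theta_0)$ do not use N1--N3, and
$\epsilon_n$ is always bounded. Hence
$|\ell(\bar\theta-\theta_0)|\lesssim\alpha_n+o(\gamma^{1/2})+r_n$. Because
$\sqrt n\,\delta_n\to\infty$, S12 forces $\kappa_s'>0$. Together with
$n^{1/2-\kappa_s}\to0$ and $n\gamma=O(1)$, (\ref{alpha}) gives
$\sqrt n\,\alpha_n\to0$. Thus $\sqrt n\,\ell(\bar\theta-\theta_0)=o_P(1)$, and
Theorem \ref{t3}(i) gives the first claim. The second follows because the proof of
$\Sigma_n\to\Sigma$ used N1 and N2 but not N3. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, R. A. and Fournier, J. J. F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic
Press.

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via
stochastic equicontinuity. \emph{Econometrica} 62, 43--72.

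Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new
asymptotic theory for least squares series: pointwise and uniform results.
\emph{Journal of Econometrics} 186, 345--366.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized
least-squares algorithm. \emph{Foundations of Computational Mathematics} 7, 331--368.

Chen, X. and Liao, Z. (2014). Sieve M inference on irregular parameters.
\emph{Journal of Econometrics} 182, 70--86.

Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric
conditional moment models. \emph{Econometrica} 83, 1013--1079.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing
splines. arXiv:math/0612776.

Jacobs, T., van der Pas, S. L., and van Wieringen, W. N. (2026). Bayesian fusion
forests for heterogeneous treatment effects on right- and interval-censored survival
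from randomized and real-world data. arXiv:2607.29295.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel
Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

Mao, G., Yang, S., and Wang, X. (2025). Statistical inference for heterogeneous
treatment effect with right-censored data from synthesizing randomized clinical
trials and real-world data. arXiv:2503.15745, version accepted by \emph{Biometrics}.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Annals of Probability} 22, 1679--1706.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased
transformation. \emph{International Journal of Biostatistics} 3, Article 4.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing
spline models. \emph{Annals of Statistics} 41, 2608--2638.

Shen, X. (1997). On methods of sieves and penalization. \emph{Annals of Statistics}
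25, 2555--2591.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge
regression. arXiv:2403.04248.

van der Laan, L., Bibaut, A., Kallus, N., and Luedtke, A. (2025). Automatic debiased
machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical
Processes}. Springer.
\par}

\end{document}
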